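# How Much Is Foresight Worth? Limits of Skip-or-Switch Updating under Link Capacity Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a bufferless source that receives a status update in each time slot independently with probability $p=1-q$, and needs $d\ge2$ slots to transmit one. Wang, Feng and Yang characterized the online policy that minimizes the average Age of Information (AoI) in this system. We ask how much better the source can do if it knows the arrivals in the next $\ell$ slots. We first prove that, for all $p$ and $d$, even unlimited lookahead reduces the minimum average AoI by a fraction less than $1/24$, and we give an example with a reduction above $1.7\%$. We then consider the probability that the AoI exceeds a deadline $2d-1+s$. As $q\to0$, its minimum has order $q^{s+1}$ without lookahead and $q^{s+d}$ with unlimited lookahead. We find the exact exponent for every $\ell$, except for at most $s-1$ values of $\ell$ when $s<d-1$. The largest exponent requires $s\ell\ge(d-1)^2$, and is attained whenever $s\ell\ge2(d-1)^2$. For $\ell<d$, neither switching nor lookahead improves the exponent alone, while together they can.

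## I. Introduction

The Age of Information (AoI) at a destination is the time elapsed since its latest received update was generated [1]. When a transmission takes several slots, a source without a buffer must decide whether to skip each new update or to switch to it. Wang, Feng and Yang [2] studied this decision for Bernoulli arrivals and a fixed transmission time $d$. They showed that, among uniformly bounded online policies, the average AoI is minimized by a sequential switching policy with multiple thresholds. In their simulations it is only slightly better than the myopic policy, which never switches. The journal version [3] leaves a bound on this gap as future work.

Causal preemption with random service times has been studied in [4]–[7]. In particular, [7] optimizes tail measures of the AoI by policy iteration. Reference [8] gives an online policy within a factor 4 of the offline optimum, for arbitrary arrivals and sizes when updates can be stored.

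The value of predicted arrivals has been analyzed for admission control in [9], and channel prediction has been used for AoI scheduling in [10]. We borrow from [11] the idea of measuring the value of prediction by an outage exponent. There, a predicted request can be served before it arrives. A status update cannot, so prediction helps only in choosing which updates to send. We are not aware of earlier results on lookahead in the model of [2].

In this paper, we keep that model and relax only causality. For the average AoI, we prove that no policy improves on the myopic policy, and hence on the policy of [2], by a fraction of $1/24$ (Theorem 1).

The tail of the AoI behaves differently. Let the deadline have $s$ slots of slack, and let the source see $\ell$ slots ahead. We show that the exponent of the violation probability is a staircase in $s$ and $\ell$, which saturates when $s\ell$ is between $(d-1)^2$ and $2(d-1)^2$ (Theorem 2 and Corollary 1). The staircase is determined exactly, except for its last riser when $s<d-1$ and $s$ does not divide $d-1$. The converse counts the empty slots needed to defeat an arbitrary policy. The matching policy switches only when it may have no later chance to do so.

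## II. System Model and Problem Formulation

Slot $t=1,2,\ldots$ is the time interval $[t,t+1)$. An update arrives at the beginning of each slot independently with probability $p\in(0,1)$. Otherwise the slot is *empty*. We write $q=1-p$ and identify an update with its arrival slot.

An update $a$ can be started only in slot $a$. It is then delivered at time $a+d$, unless the source switches to another update in one of the slots $a+1,\ldots,a+d-1$. As in [2], a transmission is abandoned only by switching. This loses nothing, since letting a transmission run can only add deliveries.

Let $a_1<a_2<\cdots$ be the delivered updates, with $a_0=1-d$. The AoI is
$$\Delta(t)=t-\max\{a_i: a_i+d\le t\}.$$
An epoch of length $X_i=a_i-a_{i-1}\ge d$ contributes $dX_i+X_i^2/2$ to the total age $R(T)=\int_1^{T+1}\Delta(t)\,dt$.

**Definition 1 (Lookahead Policy).** *A possibly randomized policy belongs to $\Pi_\ell$ if its decision in slot $t$ depends on the arrivals only through slots $1,\ldots,t+\ell$.*

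Thus $\Pi_0$ is the online class of [2], and $\Pi_\infty$ contains all offline schedules. Our first objective is that of [2]:
$$J^*_\ell=\inf_{\pi\in\Pi_\ell}\limsup_{T\to\infty}\mathbb E[R(T)/T].$$

At integer times, the AoI reaches at least $2d-1$ in every epoch. For an integer *slack* $s\ge0$, our second objective is the violation probability
$$P^*(s,\ell)=\inf_{\pi\in\Pi_\ell}\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb P[\Delta(t)>2d-1+s].$$
Its *diversity order* is $D(s,\ell)=\liminf_{q\to0}\log P^*(s,\ell)/\log q$.

Set $m=d+s$. We call slot $t$ *uncovered* if no $a_i$ lies in $(t-m,t]$. This is equivalent to $\Delta(t+d)>2d-1+s$. To avoid a violation after delivering $b$, the source must next deliver an update from the *window*
$$W_b=[b+d,\,b+m].$$
Here and below, intervals of slots are sets of integers. Since $m$ consecutive empty slots force a violation, $P^*(s,\ell)\ge q^m$.

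## III. Limit of the Average AoI

The myopic policy starts every update that finds the source idle, and never switches. Its epoch lengths are i.i.d. copies of $Y$, where $\mathbb P[Y=d+i]=pq^i$ for $i\ge0$. With $M=\mathbb EY=d+q/p$ and $V=\operatorname{Var}Y=q/p^2$, its average AoI is
$$J_{\rm my}=d+\frac{M^2+V}{2M}.$$

**Theorem 1.** *Let $z_0=(dp-1+q^d)/(1+q)$ and $z=\min\{1,z_0\}$. For all $p$ and $d\ge2$,*
$$\frac{d(d-1)q^d}{2M(1+q)}\;\le\; J_{\rm my}-J^*_\infty\;\le\;\frac{z(2-z)V}{2M}\;<\;\frac{J_{\rm my}}{24}.\tag{1}$$
*In particular, $J^*_\infty>\frac{23}{24}J^*_0$. On the other hand, $J_\infty^*<0.983\,J_0^*$ for $p=3/(2d)$ and all large $d$.*

**Proof:** Let $g_i$ be the updates delivered by the myopic policy, and let $Y_i=g_i-g_{i-1}$. Let $g_i+U_i$ be the last arrival in $[g_i,g_i+d-1]$. All the $Y_i$ and $U_i$ are independent, and $\mathbb P[U_i=v]=pq^{d-1-v}$ for $1\le v<d$. Summing geometric series gives
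$$\mathbb EU_i=\frac{dp-1+q^d}{p},\qquad \mathbb E(Y_{i+1}-Y_i-v)^+=\frac{q^{v+1}}{p(1+q)}\quad(v=0,1,\ldots).\tag{2}$$

*The second inequality.* Every arrival lies in some interval $[g_i,g_i+U_i]$, and any policy delivers at most one update $g_i+w_i$ from each. If it delivers none, we credit it with $g_i$ and set $w_i=0$, which can only lower its AoI. The epoch lengths become $X_i=Y_i+w_i-w_{i-1}$, with $w_0=0$.

Let $\gamma=1-z$ and $\theta_i=M+\gamma(Y_i-M)>0$. Using the tangent bound $X_i^2\ge2\theta_iX_i-\theta_i^2$ and summing by parts,
$$\sum_{i\le N}X_i^2\ \ge\ \sum_{i\le N}(2\theta_iY_i-\theta_i^2)-2\gamma\sum_{i<N}U_i(Y_{i+1}-Y_i)^+.$$
By (2) and the strong law, the right side divided by $N$ converges almost surely to
$$M^2+(2\gamma-\gamma^2-2\gamma z_0)V=M^2+(1-z)^2V.$$
Also, $N^{-1}\sum_{i\le N}X_i\to M$. Fatou's lemma gives the second inequality.

*The third inequality.* Put $\kappa=(1+q)/(2q)$ and $\nu=p\sqrt{d(d-1)/q}$. Since $1/\sqrt q\le\kappa$, we have $\nu\le\kappa p(d-\frac12)$. Hence $4\nu\le4dp-2p+2dp^2/q$, and
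$$\frac{2MJ_{\rm my}}V=\frac{3d^2p^2}q+4dp+2-p\ \ge\ 3\nu^2+4\nu+2.\tag{3}$$

The function
$$G(p)=\tbinom d2p^2-\left(1+\tfrac{(d-2)p}3\right)(dp-1+q^d)$$
and its first two derivatives vanish at $0$. Moreover, $G'''(p)=\frac13(d+1)d(d-1)(d-2)pq^{d-3}\ge0$, so $G\ge0$. We also have
$$\kappa\left(1+\tfrac{(d-2)p}3\right)=\frac{(1+q)^2}{4q}+\frac{\kappa p(d-\frac12)}3\ge1+\frac\nu3.$$
Together, these give $z_0\le\psi:=3\nu^2/(4(3+\nu))$.

If $\psi>1$, then $3\nu^2>12+4\nu$ and $\nu>2$, so the right side of (3) exceeds 24. If $\psi\le1$, then $z(2-z)\le\psi(2-\psi)$, and the claim follows from (3) and the identity
$$\begin{aligned}&2(3+\nu)^2\left[3\nu^2+4\nu+2-24\psi(2-\psi)\right]\\&\qquad=(5\nu^2-3\nu-6)^2+\nu\left[(2\nu-3)^2(2\nu+\tfrac{13}2)+\nu+\tfrac32\right]>0.\end{aligned}$$

*The first inequality.* Choose $w_i=U_i$ if $Y_{i+1}-Y_i>U_i$, and $w_i=0$ otherwise. This schedule is feasible, because $X_{i+1}\ge Y_{i+1}-w_i\ge d$. For $i\ge2$, the $X_i$ form a stationary, finitely dependent sequence with mean $M$. Since $(w_i-w_{i-1})^2\le w_i^2+w_{i-1}^2$, (2) gives
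$$\mathbb EY^2-\mathbb EX_i^2\ \ge\ 2\,\mathbb E[U_i(Y_{i+1}-Y_i-U_i)^+]=\frac{d(d-1)q^d}{1+q}.$$
Now $R(T)/T\to d+\mathbb EX_2^2/(2M)$ almost surely. The convergence also holds in mean, because $R(T)\le dT+\frac12\sum_{i\le T}X_i^2$ gives uniform integrability.

*The example.* Let $\beta=J_{\rm my}-d$. We first check that $J_0^*=J_{\rm my}$ if $\beta\le d$. The function $\varphi(x)=x^2/2-\beta x$ is then increasing on $[d,\infty)$, and $\mathbb E\varphi(Y)=0$.

Under an online policy, let $Y_i'$ be the distance from $a_{i-1}$ to the first arrival at or after $a_{i-1}+d$. These are i.i.d. copies of $Y$, and $X_i\ge Y_i'$. Summing over completed epochs,
$$R(T)-J_{\rm my}T\ \ge\ \sum_i\varphi(Y_i')-\beta^2/2=o(T)\quad\text{a.s.}$$
Fatou's lemma gives $J_0^*=J_{\rm my}$.

For $p=3/(2d)$, we have $\beta/d\to29/30$. The left side of (1), divided by $J_{\rm my}$, tends to $\frac9{118}e^{-3/2}>0.017$. ∎

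## IV. Diversity Order under Lookahead

In the following, $\ell$ is finite and $n=d-1$. We write
$$\ell=kd+r\ \ (0\le r\le n),\qquad s=jn+u\ \ (0\le u<n),\qquad \rho=(u+r-n)^+,$$
and define
$$D^-=s+1+\min\{n,\ ks+jr\},\qquad D^+=s+1+\min\{n,\ ks+jr+\rho\}.$$
Note that $s+1+n=m$.

### A. A lower bound for all policies

**Lemma 1.** *For every $q$,*
$$P^*(s,\ell)\ge \frac{q^{D^+}}{(k+2)m+1}.$$
*If $j=1$ and $\ell\le n$, the same bound holds with $s+1+\max\{\ell,u\}$ in place of $D^+$.*

**Proof:** Fix a policy and condition on its random seed. Just before slot $t$, when slot $t+\ell$ has not yet been revealed, we may *demand* that slot $t+\ell$ be empty. Given the past, each demand is met with probability $q$. So if we never make more than $D$ demands, all are met with probability at least $q^D$.

Fix $t_0\ge m$. We will choose demands that, if met, leave an uncovered slot in $[t_0,t_0+(k+2)m]$. Summing over disjoint intervals of this form, and recalling $P^*\ge q^m$, then proves the lemma.

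If no update in $(t_0-m,t_0]$ is delivered, then $t_0$ is uncovered. Otherwise, let $b$ be the first such update. It is identified by the beginning of slot $b+d$. Let $h_0<\cdots<h_i$ be the updates that the source starts in $W_b$ before its next delivery. If there are none, or if $h_i$ is not delivered, then $b+m$ is uncovered. Define
$$Z(h)=[h+(k+1)d,\ h+(k+1)m].$$
Before each slot $t>h_0$, let $h$ be the latest $h_v<t$. We demand that $t+\ell$ be empty if $t+\ell\in Z(h)$.

Since $(k+1)d>\ell$, all $(k+1)s+1$ slots of $Z(h_i)$ are demanded. If they are empty and $h_i$ is delivered, one of the next $k+1$ epochs is longer than $m$. The first such epoch gives an uncovered slot in $[t_0,\,h_i+(k+1)m]$, as required.

It remains to count the demands made for abandoned updates. Those for $h_{v-1}$ lie in $[h_{v-1}+(k+1)d,\ h_v+\ell]$, so there are at most $(h_v-h_{v-1}+r-n)^+$ of them. Each difference $h_v-h_{v-1}$ is at most $n$, and their sum is at most $s$. If $N$ of these terms are positive, they total at most
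$$\min\{Nr,\ s-N(n-r)\}\le jr+\rho.$$
The last step uses the first entry for $N\le j$ and the second for $N>j$. This proves the first claim.

For the second claim, we instead demand the $\max\{\ell,u\}$ slots beginning at $b+2d$. Since $m=2d-1+u$, the only arrivals left in $W_b$ lie in $[b+d,b+2d-1]$. Slot $b+m$ is then uncovered unless the source delivers the last update $h$ that it starts in this range.

This $h$ is known before slot $b+2d$. Every slot of $[h+d,h+m]$ revealed by then has already been demanded. We demand the rest, at most $s+1$ slots, which leaves $h+m$ uncovered. ∎

### B. The last-chance policy

**Definition 2 (Viable Update).** *A $K$-chain from $t$ is a sequence of arrivals $t=t_0<\cdots<t_K$ with all gaps in $[d,m]$. Slot $t$ is $K$-viable if such a chain exists. It is $K$-straight if $t,t+d,\ldots,t+Kd$ are all arrivals.*

A $0$-viable slot is simply an arrival. In slot $t$, we say that a slot is *known* to be viable if it has a corresponding chain ending by $t+\ell$.

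**Definition 3 (Last-Chance Policy).** *Let $K\ge1$ and $\ell\ge(K-1)m$, and let $b$ be the last delivered update. Under the last-chance (LC) policy of depth $K$, the source skips every update that is not $(K-1)$-viable. It starts a $(K-1)$-viable update $t$ if it is idle. If it is transmitting $h$, it switches to $t$ if and only if*

1. *$t\in W_b$;*
2. *$h$ is not known to be $K$-viable; and*
3. *no slot of $W_b$ after $t$ is known to be $(K-1)$-viable.*

**Remark:** For $\ell=0$ and $K=1$, the source switches to every arrival in $W_b$ and to no later one. This is a sequential switching policy in the sense of [2]. With lookahead, the source may skip one update and switch to a later one in the same epoch.

If a delivered update $b$ is $K$-viable, then $W_b$ contains a $(K-1)$-viable slot. The next delivered update $a$ therefore lies in $W_b$, and it is $(K-1)$-viable. We call $(b,a)$ a *failure* if $a$ is not $K$-viable. The policy has *resilience $D$* if, at every failure, $(b,b+(K+1)m]$ contains at least $D$ empty slots.

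**Lemma 2.** *An LC policy with resilience $D$ has violation probability at most $\binom{(D+1)(K+1)m}{D}q^D$.*

**Proof:** Let $\Lambda=(K+1)m$ and $t>D\Lambda$. By the union bound, it suffices to show that $t$ is covered whenever $(t-D\Lambda,t+\Lambda]$ has fewer than $D$ empty slots.

In that case, some block $(c,c+\Lambda]\subset(t-D\Lambda,t]$ has no empty slot. Slot $c+d$ is $(K-1)$-viable, so during that slot the source transmits an update later than $c$. Its last delivered update is at most $c$, so it does not switch after slot $c+m$ in this epoch. Hence it delivers some $a\in(c,c+m]$. This update is $K$-straight, and $a\le t$.

By resilience, no failure begins at an update in $[a,t]$. By induction, the last delivered update $b\le t$ is $K$-viable. Its successor lies in $W_b$ and is later than $t$. Thus $b>t-m$, and $t$ is covered. ∎

We now bound the resilience, first for large slack.

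**Lemma 3.** *Let $s\ge n$ and $\ell\le n$. The LC policy of depth 1 has resilience $s+1+\min\{n,F\}$, where*
$$F=\begin{cases}j\ell+\rho,&2\ell\le n,\\ \max\{\ell,\ s-n\},&2\ell>n.\end{cases}$$

**Proof:** Consider a failure $(b,a)$, and shift time so that $b=0$. The $s+1$ slots of $[a+d,a+m]$ are empty. Let $H$ be the number of empty slots in $[d,a+n]$. We must show that $H\ge\min\{n,F\}$.

The interval $(a,m]$ has no arrival. Otherwise its last arrival would occur by slot $a+n$, and the source would switch to it. Put $x=m-a$. If $x\ge n$, we are done, so assume $x<n$.

Let $h_0<\cdots<h_i=a$ be the updates started in this epoch. The first $e=h_0-d$ slots of $W_0$ are empty. If $i=0$, then $H\ge e+x=s\ge n$. So assume $i\ge1$, and let $g=a-h_{i-1}\le n$. Then
$$s\le e+(i-1)n+g+x.\tag{4}$$

For $1\le v<i$, condition 3 at slot $h_v$ shows that $h_{v+1}>h_v+\ell$ and that $(h_v,h_v+\ell]$ is empty. Condition 2 at slot $a$ shows that $[a+d-g,\,a+\ell]$ is empty. This last interval is disjoint from $(a,a+x]$ if $g+x\le n$. Hence
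$$H\ge e+(i-1)\ell+H',\qquad H'=\begin{cases}x+(g+\ell-n)^+,&g+x\le n,\\ \max\{x,\ell\},&g+x>n.\end{cases}\tag{5}$$

Define $f(y)=(y+\ell-n)^+$ for $0\le y\le n$, and extend it by $f(y+n)=f(y)+\ell$. Then $f$ is nondecreasing and 1-Lipschitz, and $f(s)=j\ell+\rho$. Whenever $H'\ge f(g+x)$, (4) and (5) give $H\ge f(s)$.

This condition holds if $g+x\le n$, since then $H'=x+f(g)$. It also holds if $g+x>n$ and $2\ell\le n$, since
$$f(g+x)\le f(n+x)=\max\{\ell,\ x+2\ell-n\}\le H'.$$
This settles the case $2\ell\le n$.

Now let $2\ell>n$. We have $f(s)>n$ for $j\ge2$, and $f(s)\ge\max\{\ell,u\}=F$ for $j=1$. So only $g+x>n$ remains. If $i\ge2$, (5) gives $H\ge2\ell>n$. If $i=1$, (4) and (5) give $H\ge\max\{\ell,e+x\}\ge F$. ∎

For small slack, the source has to plan several epochs ahead.

**Lemma 4.** *Let $1\le\eta\le s<n$ and $K\ge1$. Suppose that either $Ks\le n$, or $\eta=s$ and $(K-1)s\le n$. The LC policy of depth $K$ and lookahead $\ell=Kd-s-1+\eta$ has resilience $\min\{m,\ Ks+1+\eta\}$.*

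**Proof:** The policy is well defined, because
$$\ell-(K-1)m=n-Ks+\eta\ge0.\tag{6}$$
Consider a failure $(0,a)$. Let $\mathcal R=(a,m]$, and let $\mathcal L$ be the set of slots in $[d,a)$ that are not $K$-straight.

No slot of $\mathcal R$ is $(K-1)$-viable. Indeed, since $s<n$, the source would still be transmitting $a$ at the last such slot, and would switch to it.

*Step 1: $|\mathcal L|+|\mathcal R|\ge\eta$.* If $[d,a)$ has no $K$-straight slot, the sum equals $s$. Otherwise, let $y$ be the first one. The source has started some update by slot $y$. Let $t\in(y,a]$ be its first switch after $y$, and let $h\le y$ be the update it abandons there.

The sequence $h,y+d,\ldots,y+Kd$ is a $K$-chain. Condition 2 therefore forces $y+Kd>t+\ell$, that is,
$$y\ge t-s+\eta.$$
Since $y<t$, we have $\eta<s$, and hence $Ks\le n$.

If $t=a$, then $|\mathcal L|\ge y-d\ge\eta-|\mathcal R|$. If $t<a$, then by (6) the source knows at slot $t$ which of $t+1,\ldots,t+\eta$ are $(K-1)$-viable. Condition 3 implies that $a>t+\eta$ and that none of them is. All $\eta$ of these slots belong to $\mathcal L$.

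*Step 2: counting empty slots.* For $1\le i\le K+1$, define the level $I_i=[id,im]$ and its subinterval
$$C_i=[a+(i-1)d,\ a+(i-1)m].$$
Let $S_1=\{a\}$, and let $S_{i+1}$ be the set of arrivals in $S_i+[d,m]\subset C_{i+1}$. Then $S_1,\ldots,S_K$ are nonempty, while $S_{K+1}=\varnothing$.

By the elementary sumset bound $|S_i+[d,m]|\ge|S_i|+s$, the interval $C_{i+1}$ has at least $|S_i|+s-|S_{i+1}|$ empty slots. Summing over $i\le K$ gives $Ks+1$.

For each $y\in\mathcal L$, some slot $y+(i-1)d$ with $i\le K+1$ is empty. It lies in $I_i$, to the left of $C_i$. For each $y\in\mathcal R$, some slot $y+(i-1)m$ with $i\le K$ is empty. It lies in $I_i$, to the right of $C_i$.

We have counted at least $Ks+1+\eta$ empty slots, with no repetition within a level. Since $(K-1)s\le n$, only $I_K$ and $I_{K+1}$ can intersect, and they share $(Ks-n)^+$ slots. If $Ks\le n$, nothing is counted twice. Otherwise $\eta=s$, and at least $n+1+s=m$ distinct slots remain. ∎

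### C. The diversity order

**Theorem 2.** *For all $d\ge2$ and $s,\ell\ge0$, we have $D^-\le D(s,\ell)\le D^+$. Moreover,*
$$D(s,\ell)=D^+=s+1+\min\{d-1,\ ks+jr+\rho\},$$
*except possibly in the following two cases:*

*(i) $j=1$ and $n/2<\ell<n$. Here $D(s,\ell)=s+1+\max\{\ell,u\}$.*

*(ii) $s<n$, $ks<n<(k+1)s$ and $0<\rho<s$.*

*Outside case (ii), $P^*(s,\ell)=\Theta(q^{D(s,\ell)})$ as $q\to0$, and an LC policy that does not depend on $q$ attains this order.*

**Proof:** Lemma 1 gives the upper bounds on $D(s,\ell)$. By Lemma 2, it remains to exhibit LC policies with the stated resilience. A policy may ignore part of its lookahead.

If $s\ge n$, apply Lemma 3 with lookahead $\min\{\ell,n\}$. This gives $s+1+\max\{\ell,u\}\ge D^-$ in case (i), and $D^+$ otherwise.

Now let $s<n$, so that $j=0$ and $\rho\le s$. Depth 1 always has resilience $s+1$. This settles $s=0$, and gives $D^-$ when $k=0$. For $s,k\ge1$, Lemma 4 with $K=\min\{k,\lceil n/s\rceil\}$ and $\eta=s$ gives $D^-$, using lookahead $Kd-1\le\ell$.

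We have $D^-=D^+$ if $\rho=0$ or $ks\ge n$. In every other case outside (ii), Lemma 4 applies with $K=k+1$ and $\eta=\rho$. It uses lookahead exactly $\ell$ and gives $D^+$. ∎

**Remark:** We do not determine $D(s,\ell)$ in case (ii). For given $d$ and $s$, this case consists of at most $s-1$ consecutive values of $\ell$. It does not occur if $s\ge d-1$ or if $s$ divides $d-1$.

**Remark:** A policy that never switches abandons no update. The proof of Lemma 1 then bounds its order by $(k+1)s+1$. Hence, for $\ell<d$, lookahead without switching gives order at most $s+1$, as does switching without lookahead. The myopic policy already attains this order, since its violation probability is $\mathbb E(Y-m)^+/M=q^{s+1}/(dp+q)$. With switching and a single slot of lookahead, the order is $s+1+\min\{n,\lfloor s/n\rfloor\}$.

**Corollary 1.** *The largest order $D(s,\ell)=s+d$ requires $s\ell\ge(d-1)^2$. It is attained whenever $s\ell\ge2(d-1)^2$.*

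**Proof:** Since $(n-u)(n-r)\ge0$, we have $\rho\le ur/n$, and so $ks+jr+\rho\le s\ell/n$. Thus $D^+=m$ implies $s\ell\ge n^2$. Conversely, $D^-<m$ implies
$$s\ell\le d(ks+jr)+ur\le(d+n)(n-1)<2n^2.\qquad∎$$

## V. Long Updates and Numerical Results

### A. Fixed arrival probability

The staircase also appears when $p$ is fixed and $d$ grows. With $\{\cdot\}$ denoting the fractional part, define
$$\Phi^-=\sigma\tau-\{\sigma\}\{\tau\},\qquad \Phi^+=\Phi^-+(\{\sigma\}+\{\tau\}-1)^+.$$

**Corollary 2.** *Fix $p\in(0,1)$ and non-integers $\sigma,\tau>0$. Let $d\to\infty$ with $s/d\to\sigma$ and $\ell/d\to\tau$. Every limit point of $\log P^*(s,\ell)/(d\log q)$ lies in*
$$\left[\sigma+\min\{1,\Phi^-\},\ \ \sigma+\min\{1,\Phi^+\}\right].$$
*If $\Phi^-+\min\{\sigma,\tau\}<1$, the sequence converges to the right endpoint.*

**Proof:** The endpoints are the limits of $D^\pm/d$, so Lemma 1 gives the upper bound.

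For the lower bound, fix a large integer $N$ and divide time into blocks of $B=\lceil d/N\rceil$ slots. The blocks are empty independently with probability $q^B$. Run the LC policy from the proof of Theorem 2 on the blocks, with
$$d'=N+1,\qquad m'=\lfloor m/B\rfloor-1,\qquad \ell'=\lfloor\ell/B\rfloor-1.$$
Whenever it starts a block, the source starts the first arrival in that block. This needs at most $\ell$ slots of lookahead.

Every delivered block yields a delivered update, because $NB\ge d$. If block $i$ is covered, then so is every slot of block $i+1$, because $(m'+1)B\le m$.

For fixed $N$, the block parameters stay bounded as $d\to\infty$. Lemma 2 therefore gives $P^*\le C_Nq^{BD'}$, where $D'$ is the resilience of the block policy and $C_N$ does not depend on $d$.

For large $d$, we have $m'-d'=\sigma N+O(1)$ and $\ell'=\tau N+O(1)$. Letting $d\to\infty$ and then $N\to\infty$ gives the left endpoint. Under the last hypothesis, cases (i) and (ii) are absent for large $N$, and we obtain the right endpoint. ∎

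Without lookahead, the limit is $\sigma$, by Lemma 1 and the myopic formula. So for $\sigma=\tau=3/4$, lookahead multiplies the minimum violation probability by $q^{d/2+o(d)}$. By Theorem 1, it lowers the minimum average AoI by less than $4.2\%$. Note also that $\Phi^-$ and $\Phi^+$ are symmetric in slack and lookahead.

### B. Numerical results

For $d=10$ and $p=0.07$, the example in [2], we have $J_{\rm my}\approx25.72$. Theorem 1 places the offline optimum between $24.97$ and $25.24$.

For $d=10$ and $s=3$, Theorem 2 determines the diversity order for every lookahead:

| $\ell$ | 0–6 | 7 | 8 | 9–16 | 17 | 18 | 19–26 | 27 | 28 | $\ge29$ |
|---|---|---|---|---|---|---|---|---|---|---|
| $D(3,\ell)$ | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 | 13 |

## References

[1] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012.

[2] B. Wang, S. Feng, and J. Yang, "To skip or to switch? Minimizing age of information under link capacity constraint," in *Proc. IEEE SPAWC*, 2018, arXiv:1806.08698.

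[3] B. Wang, S. Feng, and J. Yang, "When to preempt? Age of information minimization under link capacity constraint," *J. Commun. Netw.*, vol. 21, no. 3, pp. 220–232, 2019.

[4] V. Kavitha, E. Altman, and I. Saha, "Controlling packet drops to improve freshness of information," arXiv:1807.09325, 2018.

[5] S. Banerjee and S. Ulukus, "When to preempt in a status update system?" in *Proc. IEEE ISIT*, 2024.

[6] S. Liyanaarachchi, S. Ulukus, and N. Akar, "Preemption revisited: Multi-threshold preemption policies for AoI minimization," arXiv:2605.16225, 2026.

[7] A. Li, Y. İnce, and E. Uysal, "Optimal preemption: Guaranteeing information freshness in mean age and beyond," arXiv:2611.26378, 2026.

[8] K. Saurav and R. Vaze, "Minimizing age of information under arbitrary arrival model with arbitrary packet size," arXiv:2205.03399, 2022.

[9] J. Spencer, M. Sudan, and K. Xu, "Queuing with future information," *Ann. Appl. Probab.*, vol. 24, no. 5, pp. 2091–2142, 2014.

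[10] S. Banerjee, R. Bhattacharjee, and A. Sinha, "Fundamental limits of age-of-information in stationary and non-stationary environments," arXiv:2001.05471, 2020.

[11] J. Tadrous, A. Eryilmaz, and H. El Gamal, "Proactive resource allocation: Harnessing the diversity and multicast gains," arXiv:1110.4703, 2011.
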